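\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\D{\mathcal{D}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Analysis of Forward-Backward Greedy Algorithms\\ for Convex Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the guarantees of Liu, Fujimaki and Ye for the forward-backward greedy algorithms FoBa-obj and FoBa-gdt. Under restricted strong convexity, both algorithms stop at a sparse vector whose errors are controlled by the number of weak coefficients of the target. The existing proof uses one argument for the sparsity and another for the errors. Our contributions are: 1) We derive the sparsity bound and all the error bounds, for both algorithms, from a single elementary inequality. The proof needs no convergence rate for forward selection and no auxiliary minimizer; 2) The same proof assumes smoothness only along single coordinates, and it improves the constants in the estimation and objective bounds to their optimal values.
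\end{abstract}

\section{Introduction}
Feature selection is often posed as the minimization of a convex differentiable loss $Q:\mathbb{R}^d\to\mathbb{R}$ over sparse vectors:
\begin{equation}\label{eq:problem}
\bar\beta\in\arg\min_\beta\ Q(\beta)\qquad\text{s.t.}\quad \|\beta\|_0\le\bar k .
\end{equation}
The problem is NP-hard in general. The forward-backward greedy method (FoBa) of \citet{Zhang11} approaches it by adding one feature at a time and deleting features that have become unimportant. Its output $\beta$ is judged by (i) the estimation error $\|\beta-\bar\beta\|$, (ii) the objective error $Q(\beta)-Q(\bar\beta)$, and (iii) the numbers of wrongly selected and of missed features.

\citet{Liu14} analyzed two versions of the method. FoBa-obj ranks new features by the decrease of the objective, and FoBa-gdt ranks them by the gradient. Their main result (Theorems 1, 2, 4 and 5 of that paper) has two parts. First, when the restricted condition number is bounded, both versions stop with $O(\bar k)$ features. Second, all three errors are bounded in terms of the number of small coefficients of $\bar\beta$ that were missed. The first part is the harder one, and the second depends on it, because strong convexity is assumed only in sparse directions. This paper proves both parts by one short argument.

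\medskip\noindent{\bf One Inequality for Sparsity and Errors.}
We compare $\bar\beta$ with any iterate whose coefficients are large and whose gradient is small (Lemma~\ref{lem:compare}). The output is such an iterate, which gives the error bounds. Our main observation is that an iterate that sets a new size record is also of this kind. If a forward step gains $D$ and no deletion follows, then all selected coefficients are at least of order $\sqrt D$, while the gradient \emph{after} the step is at most of order $\sqrt D$ (Lemma~\ref{lem:after}). The same inequality therefore applies, $D$ cancels, and what remains is the sparsity bound.

\medskip\noindent{\bf Weaker Assumptions and Smaller Constants.}
The thresholds $\delta$ and $\epsilon$ have the same range as in \citet{Liu14}. The smoothness constant of order $s$ drops out of the hypotheses, and the estimation and objective bounds improve by factors of $8$ and $2$.

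\subsection{Notation}
We write $e_j$ for the $j$th coordinate vector, $\nabla_jQ$ for the $j$th partial derivative, $\|\cdot\|$ for the Euclidean norm, $A-B$ for set difference, and $\beta_A$ for the restriction of $\beta$ to $A$. Let $\hat\beta(F)$ minimize $Q$ over the vectors supported in $F$. Then
\begin{equation}\label{eq:opt}
Q(\hat\beta(F))\le Q(0),\qquad \nabla_jQ(\hat\beta(F))=0\quad(j\in F).
\end{equation}
Put $\bar F=\supp(\bar\beta)$ and $\bar k=|\bar F|$, and let $\lambda=\|\nabla Q(\bar\beta)\|_\infty$ be the noise level. The only property of $\bar\beta$ that we use is $\bar\beta=\hat\beta(\bar F)$.

Fix a positive integer $s$ and let $\D_s=\{\beta:\|\beta\|_0\le s,\ Q(\beta)\le Q(0)\}$. By \eqref{eq:opt}, $\hat\beta(F)\in\D_s$ whenever $|F|\le s$. We assume that there are constants $\mu,L>0$ such that, for all $\beta\in\D_s$,
\begin{align}
Q(\beta+t)&\ge Q(\beta)+\langle\nabla Q(\beta),t\rangle+\tfrac{\mu}{2}\|t\|^2 &&(\|t\|_0\le s),\label{eq:rsc}\\
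Q(\beta+\alpha e_j)&\le Q(\beta)+\alpha\nabla_jQ(\beta)+\tfrac{L}{2}\alpha^2 &&(\alpha\in\mathbb{R},\ 1\le j\le d).\label{eq:smooth}
\end{align}
These are the constants $\mu=\rho_-(s)$ and $L=\rho_+(1)$ of \citet{Liu14}, who likewise apply both at the iterates of the algorithm. They also use $\rho_+(s)$, the analogue of $L$ for $s$-sparse directions. Set $\kappa_1=L/\mu$. Comparing \eqref{eq:rsc} with \eqref{eq:smooth} shows that $\kappa_1\ge1$.

\section{Related Work}
\citet{Zhang11} introduced FoBa for least squares and obtained bounds in terms of the number of weak coefficients. Charging each deletion to an earlier forward gain is part of his design, and we use it to show that the run is finite. \citet{Jalali11} treated general losses, with a stopping threshold that grows with the sparsity. \citet{Liu14} removed this dependence and added the analysis of FoBa-gdt. \citet{Qian19} extended their results to groups of features, following the same plan of proof. \citet{Zhang19} gave a short proof of a multiplicative approximation guarantee for a different forward-backward scheme, which is stopped at a prescribed size and so needs no sparsity bound.

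The closest work is \citet{Liu14}, and we keep several of its ingredients. Our Lemma~\ref{lem:steps} collects the elementary facts behind their Lemmas 2, 3, 6 and 7. They too apply strong convexity at both $\bar\beta$ and the output, and they too examine the first time that the feature set becomes large. Section~\ref{sec:compare} describes what we remove.

Two further ideas come from elsewhere. Vectors with large nonzero entries and a small gradient are essentially the $L$-stationary points of \citet{Beck13}, that is, the fixed points of hard thresholding. For hard thresholding, \citet{Jain14} showed that it suffices to enlarge the sparsity by a factor of the order of the squared condition number. Our sparsity bound has the same form. Finally, the proof of Lemma~\ref{lem:after} adapts the textbook proof of co-coercivity of the gradient \citep[Theorem 2.1.5]{Nesterov04} to a single coordinate. Our proofs do not rely on any of the results cited here.

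\section{The FoBa Algorithms}
Algorithm~\ref{alg} states both methods. The \emph{score} of feature $j$ at $\beta$ is
\[
G_j(\beta):=Q(\beta)-\min_\alpha Q(\beta+\alpha e_j)\quad\text{for FoBa-obj},\qquad |\nabla_jQ(\beta)|\quad\text{for FoBa-gdt}.
\]
Every iterate has the form $\hat\beta(F)$, so both scores vanish on $F$. We call one execution of the outer loop a \emph{pass}. The counter $k$ is the size of $F$, and $\delta^{(k)}$ is the \emph{gain} of the latest forward step that led to size $k$.

\begin{algorithm}[ht]
\caption{FoBa-obj (threshold $\delta>0$) and FoBa-gdt (threshold $\epsilon>0$)}\label{alg}
\begin{algorithmic}[1]
\STATE $F\leftarrow\emptyset$, \ $\beta\leftarrow0$, \ $k\leftarrow0$
\LOOP
\STATE If every score is less than the threshold, stop and output $\beta$ and $F$
\STATE Add a feature of largest score to $F$ \hfill(forward step)
\STATE $k\leftarrow k+1$, \ $\delta^{(k)}\leftarrow Q(\beta)-Q(\hat\beta(F))$, \ $\beta\leftarrow\hat\beta(F)$
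\WHILE{$k\ge1$ and $\min_{j\in F}Q(\beta-\beta_je_j)-Q(\beta)<\delta^{(k)}/2$}
\STATE Remove a minimizing $j$ from $F$ \hfill(backward step)
\STATE $k\leftarrow k-1$, \ $\beta\leftarrow\hat\beta(F)$
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Each method takes only one of the two thresholds as input. To treat them together, we define the other by
\begin{equation}\label{eq:link}
\epsilon^2=2L\delta .
\end{equation}

\section{Theoretical Analysis}
We state the termination theorem first and the error bounds second. We then check that they imply the theorems of \citet{Liu14}, and test the constants on a least squares example. Complete proofs are in the Appendix.

\subsection{Upper Bounds on the Sparsity and the Errors}
Both theorems assume \eqref{eq:rsc}, \eqref{eq:smooth} and
\begin{equation}\label{eq:hyp}
s>(8\kappa_1^2+2)\,\bar k,\qquad\qquad \delta>\frac{4L\lambda^2}{\mu^2}\quad\Big(\text{equivalently, }\epsilon>\frac{2\sqrt2L\lambda}{\mu}\Big).
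\end{equation}

\begin{theorem}\label{thm:size}
FoBa-obj and FoBa-gdt terminate. At the start of every pass, and in particular at termination,
\[
k\le(8\kappa_1^2+1)\,\bar k<s-\bar k .
\]
\end{theorem}

\begin{theorem}\label{thm:error}
Let $\beta$ and $F$ be the output of FoBa-obj or FoBa-gdt. Put $\gamma=(1+\sqrt2)\epsilon/\mu$ and $\Delta=|\{j\in\bar F-F:|\bar\beta_j|<\gamma\}|$. Then
\begin{gather*}
\|\beta-\bar\beta\|^2\le\frac{\epsilon^2}{\mu^2}\,\Delta,\qquad\qquad
Q(\beta)-Q(\bar\beta)\le\frac{\epsilon^2}{2\mu}\,\Delta,\\
\frac{|F-\bar F|}{2\kappa_1^2}\le\Delta\le|\bar F-F|\le2\Delta .
\end{gather*}
\end{theorem}

If $\bar\beta$ has no weak coefficient, then $\Delta=0$ and all the errors vanish.

\begin{corollary}\label{cor}
Under the same assumptions, if $|\bar\beta_j|\ge\gamma$ for all $j\in\bar F$, then both algorithms output $\bar\beta$ and $\bar F$.
\end{corollary}

For example, if $\lambda>0$ and $\epsilon=3L\lambda/\mu$, then $\gamma<8L\lambda/\mu^2$. Thus the condition $\min_{j\in\bar F}|\bar\beta_j|\ge8L\lambda/\mu^2$ of \citet[Corollary 1]{Liu14} suffices to solve \eqref{eq:problem} exactly.

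\subsection{Comparison with the Existing Analysis}\label{sec:compare}
{\bf Hypotheses.} \citet{Liu14} impose the same conditions on $\delta$ and $\epsilon$ as \eqref{eq:hyp}. Their condition on $s$ is
\begin{equation}\label{eq:old}
s-\bar k>4\kappa_1^2\Big(\sqrt{\rho_+(s)/\mu}+1\Big)^2(\bar k+1).
\end{equation}
Since $\rho_+(s)\ge\mu$ and $\kappa_1\ge1$, the right side is at least $16\kappa_1^2(\bar k+1)>(8\kappa_1^2+1)\bar k$. So their hypotheses imply ours. (Their Theorem 3 verifies these hypotheses for sub-Gaussian designs. That is a separate fact about random matrices, and we do not revisit it.)

\medskip\noindent{\bf Conclusions.} They count weak coefficients by $\bar\Delta$, which is $\Delta$ with $\gamma$ replaced by the larger cutoff $2\sqrt2\epsilon/\mu=4\sqrt{L\delta}/\mu$. Hence $\Delta\le\bar\Delta$. Under \eqref{eq:link} their bounds for the two algorithms coincide,\footnote{The estimation bound in their Theorem 4 is printed with the coefficient $16L^2\delta/\mu^2$. Their proof yields $16L\delta/\mu^2=8\epsilon^2/\mu^2$, which is the value in the table. The extra factor $L$ is a misprint; see Section~\ref{sec:ls}.} and each follows from ours:
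\begin{center}
\begin{tabular}{lcc}
\toprule
Quantity & \citet{Liu14} & This paper\\
\midrule
$k$ at termination & $s-\bar k$ & $(8\kappa_1^2+1)\bar k$\\
$\|\beta-\bar\beta\|^2$ & $8\epsilon^2\bar\Delta/\mu^2$ & $\epsilon^2\Delta/\mu^2$\\
$Q(\beta)-Q(\bar\beta)$ & $\epsilon^2\bar\Delta/\mu$ & $\epsilon^2\Delta/(2\mu)$\\
$|F-\bar F|$ & $8\kappa_1^2|\bar F-F|$ & $2\kappa_1^2\Delta\le2\kappa_1^2|\bar F-F|$\\
$|\bar F-F|$ & $2\bar\Delta$ & $2\Delta$\\
\bottomrule
\end{tabular}
\end{center}

\noindent{\bf Proofs.} To bound the sparsity, \citet{Liu14} first show that a forward step closes a definite fraction of the objective gap. This takes a different argument for each selection rule (their Lemmas 5 and 9). They then introduce the minimizer over $F\cup\bar F$, compare its distances to the iterate and to $\bar\beta$, and convert these distances back into objective values through $\rho_+(s)$. We replace all of this by Lemma~\ref{lem:after}, whose proof is one displayed line, and a second use of the inequality that gives the error bounds. Their separate estimates for the distance, the objective and the missed features are also replaced by that one inequality.

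\subsection{A Special Case: Orthogonal Least Squares}\label{sec:ls}
Let $Q(\beta)=\frac c2\|\beta-\bar\beta\|^2$, where $c>0$, $d$ is large, and $\bar\beta$ has $\bar k\ge1$ nonzero entries, all equal to $1$. Then $\mu=L=\rho_+(s)=c$ for every $s$, and $\lambda=0$. If $\epsilon>c$, that is, $\delta>c/2$, both algorithms stop at $\beta=0$. In this case
\[
\Delta=\bar\Delta=\bar k,\qquad\|\beta-\bar\beta\|^2=\bar k,\qquad Q(\beta)-Q(\bar\beta)=c\bar k/2 .
\]
Letting $\epsilon$ decrease to $c$ shows that the constants in the first two bounds of Theorem~\ref{thm:error} cannot be reduced. With $\delta=c$, the misprinted coefficient $16L^2\delta/\mu^2$ would give $\bar k\le16c\bar k$, which fails for $c<1/16$.

\section{Conclusion}
The sparsity and error guarantees of FoBa-obj and FoBa-gdt follow from one inequality about vectors with large coefficients and a small gradient. Applied to the output, it gives the estimation, objective and feature selection bounds. Applied to an iterate of record size, it gives the sparsity bound. Only restricted strong convexity and coordinatewise smoothness of the convex loss are needed.

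\appendix
\bigskip
\begin{center}{\Large\bf Appendix: Proofs}\end{center}

Lemma~\ref{lem:steps} turns the tests in Algorithm~\ref{alg} into bounds on gradients and coefficients. Lemma~\ref{lem:compare} is the main inequality, and Lemma~\ref{lem:after} lets us apply it before termination. Every statement covers both algorithms. The proof of Theorem~\ref{thm:size}, which comes last, does not use Theorem~\ref{thm:error}.

\section{Proofs of the Error Bounds}

\begin{lemma}[Forward and backward criteria]\label{lem:steps}
Suppose that a pass starts at $\beta=\hat\beta(F)$ with $|F|=k$, and that the size has not exceeded $s$ so far.
\begin{enumerate}
\item[(a)] If the algorithm stops, then $\|\nabla Q(\beta)\|_\infty<\epsilon$. Otherwise the gain $D$ of the forward step satisfies $D\ge\delta$ and $\|\nabla Q(\beta)\|_\infty^2\le2LD$.
\item[(b)] Every $j\in F$ satisfies $\beta_j^2\ge\delta^{(k)}/L\ge\delta/L>(2\lambda/\mu)^2$.
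\end{enumerate}
\end{lemma}

\begin{proof}
(a) Minimizing \eqref{eq:smooth} over $\alpha$ gives $G_j(\beta)\ge|\nabla_jQ(\beta)|^2/(2L)$ for every $j$. Since $\epsilon^2=2L\delta$, either stopping test therefore implies $\|\nabla Q(\beta)\|_\infty<\epsilon$. If feature $i$ is added instead, then under either selection rule
\[
D\ge G_i(\beta)\ge\|\nabla Q(\beta)\|_\infty^2/(2L).
\]
As the algorithm did not stop, the middle term is at least $\delta$ for FoBa-obj, and the last term is at least $\delta$ for FoBa-gdt.

(b) Let $j\in F$. The preceding backward loop ended at $\beta$, and $\nabla_jQ(\beta)=0$. So \eqref{eq:smooth} gives
\[
\delta^{(k)}/2\le Q(\beta-\beta_je_j)-Q(\beta)\le L\beta_j^2/2 .
\]
Part (a), applied to the pass that set $\delta^{(k)}$, gives $\delta^{(k)}\ge\delta$. The last inequality is \eqref{eq:hyp}.
\end{proof}

\begin{lemma}[Main inequality]\label{lem:compare}
Let $\beta=\hat\beta(F)$ with $|F|\le s-\bar k$, and put $A=F-\bar F$ and $B=\bar F-F$. Suppose that $|\beta_j|\ge2\lambda/\mu$ for all $j\in A$, and that $\|\nabla Q(\beta)\|_\infty\le\mu r$. Then
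\begin{equation}\label{eq:main}
\|\beta-\bar\beta\|^2\ \le\ \frac2\mu\big(Q(\beta)-Q(\bar\beta)\big)+\|\beta_A\|^2\ \le\ \sum_{j\in B}\Big(r^2-\big(|\bar\beta_j|-r\big)^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
The vector $h=\beta-\bar\beta$ is $s$-sparse, with $h_A=\beta_A$ and $h_B=-\bar\beta_B$. Apply \eqref{eq:rsc} first at $\bar\beta$, where the gradient vanishes on $\bar F$, and then at $\beta$, where it vanishes on $F$:
\begin{align*}
Q(\beta)-Q(\bar\beta)&\ \ge\ \frac\mu2\|h\|^2-\lambda\sum_{j\in A}|\beta_j|\ \ge\ \frac\mu2\Big(\|h\|^2-\|\beta_A\|^2\Big),\\
Q(\beta)-Q(\bar\beta)&\ \le\ \mu r\sum_{j\in B}|\bar\beta_j|-\frac\mu2\|h\|^2\ \le\ \frac\mu2\Big(\sum_{j\in B}\big(2r|\bar\beta_j|-\bar\beta_j^2\big)-\|\beta_A\|^2\Big).
\end{align*}
These are the two inequalities in \eqref{eq:main}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:error}]
By Theorem~\ref{thm:size}, the size never exceeds $s-\bar k$. By Lemma~\ref{lem:steps}, the output then satisfies the hypotheses of Lemma~\ref{lem:compare} with $r=\epsilon/\mu$. Each term of the sum in \eqref{eq:main} is at most $r^2$, and it is at most $-r^2$ if $|\bar\beta_j|\ge\gamma=(1+\sqrt2)r$. Together with Lemma~\ref{lem:steps}(b), this gives
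\[
0\le\frac\delta L|A|\le\|\beta-\bar\beta\|^2\le\frac2\mu\big(Q(\beta)-Q(\bar\beta)\big)+\|\beta_A\|^2\le r^2\big(2\Delta-|B|\big)\le r^2\Delta ,
\]
where the last step uses $\Delta\le|B|$. Since $r^2=\epsilon^2/\mu^2=2\kappa_1^2\,\delta/L$, this chain contains all the claimed bounds.
\end{proof}

\section{Proofs of Sparsity and Termination}

\begin{lemma}[Gradient after a forward step]\label{lem:after}
Suppose that a forward step with gain $D$ leads from $\beta^-$ to $\beta=\hat\beta(F)$, and that the size has not exceeded $s$ so far. Then $\|\nabla Q(\beta)\|_\infty^2\le8LD$.
\end{lemma}

\begin{proof}
Fix $j$, and choose $\alpha=\pm\sqrt{2D/L}$ so that $\alpha\nabla_jQ(\beta)\ge0$. The vector $\beta^--\beta$ is supported in $F$, so it is orthogonal to $\nabla Q(\beta)$. Convexity at $\beta$, followed by \eqref{eq:smooth} and Lemma~\ref{lem:steps}(a) at $\beta^-$, gives
\[
\alpha\nabla_jQ(\beta)\ \le\ Q(\beta^-+\alpha e_j)-Q(\beta)\ \le\ D+|\alpha|\sqrt{2LD}+\tfrac L2\alpha^2\ =\ 4D .
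\]
Square both ends and divide by $\alpha^2=2D/L>0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:size}]
Put $K=(8\kappa_1^2+1)\bar k$, so that $K<s-\bar k$ by \eqref{eq:hyp}. Suppose that some pass starts with $k>K$, and let $\beta=\hat\beta(F)$ be the start of the first such pass. A pass adds only one feature. Hence $k=\lfloor K\rfloor+1\le s-\bar k$, the size has never been larger, and the preceding pass was a forward step with no deletion. Its gain is $D=\delta^{(k)}$.

By Lemmas~\ref{lem:steps}(b) and~\ref{lem:after}, we may apply Lemma~\ref{lem:compare} with $r^2=8LD/\mu^2$. The sum in \eqref{eq:main} is at most $r^2\bar k$, and $\beta_j^2\ge D/L$ on $F$. Therefore
\[
\frac DL\,|F-\bar F|\ \le\ \|\beta-\bar\beta\|^2\ \le\ \frac{8LD}{\mu^2}\,\bar k .
\]
Cancelling $D$ gives $|F-\bar F|\le8\kappa_1^2\bar k$. Thus $k\le K$, a contradiction.

It remains to show that the run is finite. Let $\Phi=Q(\beta)+\frac12\sum_{i=1}^k\delta^{(i)}$. A forward step lowers $\Phi$ by half its gain, which is at least $\delta/2$. A backward step also lowers $\Phi$, because it raises $Q$ by less than the term $\delta^{(k)}/2$ that it removes. Finally, $\Phi\ge\min_{|F|\le s}Q(\hat\beta(F))$. So there are finitely many forward steps, and at most as many backward steps.
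\end{proof}

\end{document}
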